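# The Exact Cost of Null Groups in a Sparsity Preserving Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accelerated stochastic gradient algorithm SSG of Lin, Chen and Peña on strongly convex group lasso problems. We ask how much the groups that vanish at the optimum contribute to its error, and we compute the leading constant of the expected error exactly. A null group with weight $\lambda$, optimal gradient $g$ and noise covariance $\Sigma$ contributes $\frac{4}{5\mu N}\big(\operatorname{tr}\Sigma-4(\lambda^2-\|g\|^2)\big)_+$ on average near iteration $N$, where $\mu$ is the strong convexity parameter. Below this threshold the contribution is typically of order $N^{-2}$, but it can have a power-law tail even when the noise is bounded. For isotropic noise we find the tail exponent. It gives convergence rates for the expectation and the variance whose exponents vary continuously with the noise level. The same threshold decides whether the group is exactly zero with non-vanishing probability.

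## 1 Introduction

Many sparse regression models lead to a composite problem

$$\min_{x\in\mathbb R^n}\ \phi(x)\equiv f(x)+h(x),\qquad h(x)=\sum_B\lambda_B\|x_B\|. \tag{1}$$

Here the groups $B$ partition the coordinates, $\lambda_B>0$, and $\|\cdot\|$ is the Euclidean norm. The function $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and it is accessed through an unbiased stochastic gradient $G(x,\xi)$.

Let $x^*$ be the solution. We call a group *null* if $x^*_B=0$, and we write $S$ for the union of the other groups. Put $g_B=\nabla_Bf(x^*)$ and $\tilde f(x)=f(x)+\sum_{B\subset S}\lambda_B\|x_B\|$. The error splits into nonnegative parts,

$$\phi(x)-\phi(x^*)=Q(x)+\sum_{B\text{ null}}V_B(x_B),\qquad V_B(z)=\lambda_B\|z\|+\langle g_B,z\rangle, \tag{2}$$

where $Q$ is the error of the linearization of $\tilde f$ at $x^*$.

Lin, Chen and Peña [14] introduced SSG, an accelerated method related to that of Hu, Kwok and Pan [9]. Its output comes directly from a thresholding step, so it can have exact zeros. Their bound on the expected error has leading term $4\sigma^2/(\mu N)$, where $\sigma^2$ bounds the total noise variance in all coordinates. They also bound the variance of the error and the probability of a large error. None of these bounds distinguishes null groups from the others. Does thresholding remove the noise of the null groups from the error, and if not, how much of it remains?

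One line of earlier work concerns identification of the support. Stochastic proximal gradient steps fail to identify it [5, 12, 15]. Identification can be restored by dual averaging [5, 12], variance reduction [3, 15] or normal maps [16]. The negative results show that zeros are lost, but they do not give the resulting error.

A second line concerns limit distributions. Duchi and Ruan [5] and Davis, Drusvyatskiy and Jiang [4] obtain Gaussian limits along the active manifold for methods without momentum. Gaussian limits for accelerated methods with growing or adaptive batches appear in [13, 18]. Such theorems do not resolve our question. Since $V_B$ grows linearly, a displacement of order $1/N$ in a null group costs as much as the whole Gaussian fluctuation, and it is invisible at the Gaussian scale. Sharp worst-case bounds for the last iterate, such as those of Condat and Richtárik [2] for proximal stochastic gradient descent, concern a class of problems rather than a given solution.

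We assume throughout that, for all $x$ and all $r\ge2$,

$$\mathbb E\|G(x,\xi)-\nabla f(x)\|^r\le C_r(1+\|x\|)^r,\qquad \mathbb E\|G(x,\xi)-G(x^*,\xi)\|^2\le C\|x-x^*\|^2. \tag{3}$$

These conditions hold for least squares with bounded or Gaussian data. Let $\Sigma_B$ and $\Sigma_S$ be the covariances of $G_B(x^*,\xi)$ and $G_S(x^*,\xi)$. For every null group we assume that $\|g_B\|<\lambda_B$ and that $\Sigma_B$ is positive definite.

We analyze a family of step sizes indexed by $\kappa\in(0,1]$. The strongly convex schedule of [14] is $\kappa=1/2$. The critical noise level of a null group turns out to be

$$\tau_B=\frac2\kappa\big(\lambda_B^2-\|g_B\|^2\big).$$

Let $A$ be the $S\times S$ block of $\nabla^2\tilde f(x^*)$. We prove that local averages of $N\,\mathbb E[\phi(x_N)-\phi(x^*)]$ converge to

$$\frac{16}{3\mu}\operatorname{tr}\!\big[A(16A-7\mu I)^{-1}\Sigma_S\big]+\frac4{5\mu}\sum_{B\text{ null}}\big(\operatorname{tr}\Sigma_B-\tau_B\big)_+ \tag{4}$$

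(Theorem 1). Thus a null group is free to first order up to the threshold, and beyond it the cost is linear in the excess variance.

Below the threshold we prove upper and lower power-law bounds on the tail of $N^2V_B(x_{N,B})$ (Theorem 2). Their exponents match when $\Sigma_B$ is isotropic. If in addition $x^*=0$, the expected error decays like $N^{-1-\min(1,a)}$ and its variance like $N^{-2-\min(2,a)}$, for an explicit $a$ that can be any positive number (Corollary 2). These tails occur with additive noise, unlike the heavy tails caused by multiplicative noise in [7]. Finally, $\tau_B$ is also the sharp threshold for exact zeros (Theorem 3).

The proofs treat a null group as a randomly forced particle in the conical potential $V_B$ and follow its energy. Averaging the energy over fast oscillations is a classical idea [6], and the dissipation caused by Nesterov's gradient correction is known from [17]. Our test functions follow Lamperti [11] and Aspandiiarov, Iasnogorodski and Menshikov [1]. Hairer [8] found a similar critical balance of heating and dissipation for coupled oscillators.

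The difficulty here is that, for groups of size at least two, we have no description of the orbits and no ergodicity on energy levels. We avoid needing either. Three telescoping identities determine the energy drift on every orbit, apart from passages near the tip of the cone. We then show that the noise makes the net effect of these passages negligible.

Section 2 describes the algorithm and the energy estimate. Section 3 treats the expected error, Section 4 large errors and the variance, and Section 5 exact zeros. Technical proofs are in the Appendix.

## 2 The algorithm and the energy of a null group

**Algorithm 1 (SSG [14]).** Choose $x_0=v_0$, and set

$$\alpha_k=\frac2{k+3},\qquad L_k=\frac{\kappa\mu(k+3)^2}{4}+L,\qquad\gamma_0=4L+\mu .$$

For $k=0,1,\dots$, with independent copies $\xi_k$ of $\xi$:

1. Set $\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\mu$ and $\theta_k=\alpha_k\gamma_k/(\gamma_k+\alpha_k\mu)$.
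2. Set $y_k=x_k+\theta_k(v_k-x_k)$.
3. Set $x_{k+1}=\arg\min_x\{\langle G(y_k,\xi_k),x\rangle+\frac{L_k}2\|x-y_k\|^2+h(x)\}$ and $\bar p_k=L_k(y_k-x_{k+1})$.
4. Set $v_{k+1}=v_k+\frac{\alpha_k}{\gamma_{k+1}}\big(\mu(y_k-v_k)-\bar p_k\big)$.

Note that $\gamma_k=\mu+8L/((k+1)(k+2))$, so $L_k\alpha_k^2\le\gamma_{k+1}$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$, and we put $\Delta_k=G(y_k,\xi_k)-\nabla f(y_k)$. Constants $c,C>0$ may change from line to line.

The first lemma extends the estimate sequence bound of [14] to all moments. Let

$$Z_k=(k+1)(k+2)\Big[\phi(x_k)-\phi(x^*)+\frac{\gamma_k}2\|v_k-x^*\|^2\Big].$$

**Lemma 1.** *For every $r\ge1$ and $j\ge\max(k,1)$, we have $\mathbb E_kZ_j^r\le C_r(Z_k+j)^r$.*

*Proof.* See the Appendix. □

Strong convexity and Steps 2 and 3 give, for $k\ge1$,

$$\begin{aligned}\|x_k-x^*\|+\|v_k-x^*\|+\|y_k-x^*\|&\le C\sqrt{Z_k}/k,\\ \|y_{k+1}-y_k\|&\le C\big(1+\sqrt{Z_k}+\sqrt{Z_{k+1}}+\|\Delta_k\|\big)/k^2.\end{aligned}\tag{5}$$

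Now fix a null group $B$ of size $d$, and drop the subscript from $\lambda_B,g_B,\Sigma_B,\tau_B,V_B$. Define its position, velocity and energy by

$$u_k=L_kx_{k,B},\qquad w_k=L_k(y_k-x_k)_B,\qquad H_k=V(u_k)+\frac{\|w_k\|^2}{2\kappa}.$$

We have $V(u)\asymp\|u\|$, and $H_k\le CZ_k$ by (2) and (5). The optimality condition in Step 3 reads

$$p_k:=\bar p_{k,B}=q_k+e_k+\eta_k,\qquad q_k=g+\lambda\hat u_{k+1},$$

where $e_k=\nabla_Bf(y_k)-g$, $\eta_k=\Delta_{k,B}$, and $\hat u_{k+1}$ is a subgradient of the norm at $u_{k+1}$.

**Lemma 2.** *Let $u_k^+=u_k+w_k-p_k$ and $D_k=V(u_k)-\langle q_k,u_k\rangle\ge0$. With deterministic scalar coefficients,*

$$u_{k+1}=\Big(1+\frac2k+O(k^{-2})\Big)u_k^+,\qquad w_{k+1}=\Big(1-\frac3k+O(k^{-2})\Big)w_k-\big(\kappa+O(k^{-1})\big)p_k. \tag{6}$$

*Moreover,*

$$\begin{aligned}H_{k+1}-H_k={}&-\langle w_k,\eta_k+e_k\rangle+\frac\kappa2\|p_k\|^2-\langle q_k,p_k\rangle-D_k+\frac{8V(u_k)-6H_k}{k}\\&+O\Big(\frac{H_k}{k^2}+\frac{(1+\|w_k\|)(1+\|p_k\|^2)}k\Big).\end{aligned}\tag{7}$$

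*Proof.* See the Appendix. □

Let $\varepsilon>0$ be a sufficiently small absolute constant, and let $R$ be large. We call a time $k\ge1$

- *bad* if $Z_k>k^{1+\varepsilon}$;
- *low* if it is not bad and $H_k\le R$;
- *regular* otherwise.

Put $\ell_k=\lceil(2\kappa H_k)^{5/8}\rceil$ at regular times and $\ell_k=1$ at other times. For large $R$ we have $\ell_k\le k^{0.7}$. Let $\sigma_-^2$ and $\sigma_+^2$ be the smallest and largest eigenvalues of $\Sigma$, and set

$$\delta=\frac\kappa2(\operatorname{tr}\Sigma-\tau),\qquad\zeta_\pm=\frac{\kappa\sigma_\pm^2}3 .$$

The next proposition is our main estimate.

**Proposition 1.** *Let $R$ be large and let $k$ be regular. Write $H=H_k$ and $\ell=\ell_k$. There is an $\mathcal F_k$-measurable $\zeta_k\in[\zeta_-,\zeta_+]$ such that, for every $r\ge1$,*

$$\mathbb E_k[H_{k+\ell}-H]=\ell\Big(\delta-\frac{2H}{3k}+O(H^{-1/64})\Big), \tag{8}$$

$$\mathbb E_k(H_{k+\ell}-H)^2=2\ell H\big(\zeta_k+O(H^{-1/64})\big), \tag{9}$$

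$$\mathbb E_k\max_{k\le j\le k+\ell}|H_j-H|^r\le C_rH^{5r/6}. \tag{10}$$

*With conditional probability $1-O(H^{-r})$, at least half of the times $j\in[k,k+\ell)$ have $V(u_j)\ge H/4$, and at most $C\ell/\sqrt H$ of them have $u_j=0$. The constants do not depend on $R$.*

*Proof.* See the Appendix. □

Let $\beta>0$, and suppose that $|F^{(i)}(x)|\le Cx^{\beta-i}$ for $x>0$ and $0\le i\le3$. The second-order Taylor remainder of $F(x+z)$ is then $O\big(x^\beta(|z/x|^3+|z/x|^{3+\beta})\big)$ for $z\ge-x$. So at regular times

$$\mathbb E_kF(H_{k+\ell})-F(H)=\ell\Big[\Big(\delta-\frac{2H}{3k}\Big)F'(H)+\zeta_kHF''(H)+O(H^{\beta-1-1/64})\Big]. \tag{11}$$

We call the left side the *drift* of $F$.

We sum drifts along a *grid*: the sequence of stopping times that starts at a given time and passes from $k$ to $k+\ell_k$. The starting time is $1$ unless we say otherwise. The intervals $[k,k+\ell_k)$ are the *blocks*. Let $N^-\le N<N^+$ be the consecutive grid times around $N$. Both are stopping times, since $\ell_k$ is $\mathcal F_k$-measurable.

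By Lemma 1, for every $r$,

$$\sum_kk^r\,\mathbb E\big[(1+H_k+H_{k+1})^r;\ k\text{ bad}\big]<\infty. \tag{12}$$

Hence bad times contribute $O(1)$ to each sum of drifts below. At low times, (6) shows that all conditional moments of $H_{k+1}$ are bounded. We also need to know that the process can leave the low region, and that it can reach zero.

**Lemma 3.** *Fix $R$. There are $J$, $R'$ and $c>0$ such that the following hold at every sufficiently late low time $k$.*

*(a) Suppose $\mathbb P(\|G_B(x^*,\xi)\|>\lambda)>0$. With conditional probability at least $c$, the next time that is not low comes within $J$ steps, is regular, and has energy at most $R'$.*

*(b) Suppose $\mathbb P(\|G_B(x^*,\xi)\|<\lambda)>0$. Then $\mathbb P_k(u_{k+J}=0)\ge c$.*

*Proof.* See the Appendix. □

## 3 The expectation of the error

We first show that, at or above the threshold, the energy is large most of the time.

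**Lemma 4.** *If $\delta\ge0$ and $R$ is large, then*

$$\mathbb E\sum_{\text{grid }k\le N}\ell_k(1+H_k)^{-1/100}=o(N).$$

*Proof.* For $0<\vartheta<1/200$, let $F(x)=x^{1-\vartheta}-x^{99/100}$. This function is nonpositive on $[0,1]$ and increasing on $[1,\infty)$. So $\max(F,F(R))$ has nonnegative drift at low times. By (11), its drift at regular times is at least

$$\ell_k\big(cH_k^{-1/100}-\zeta_+\vartheta-H_k^{1-\vartheta}/k\big),$$

where $c$ and $R$ do not depend on $\vartheta$.

Lemma 1 gives $\mathbb E\max_{k\le2N}H_k^{1-\vartheta}\le N^{1-\vartheta+o(1)}$, and $\sum_{\text{grid }k\le N}\ell_k/k=O(\log N)$. Summing up to $N^+$, we find that regular times contribute at most $C\vartheta N+o(N)$ to the sum in the lemma. As $\vartheta$ is arbitrary, they contribute $o(N)$.

Since $\mathbb E\|G_B(x^*,\xi)\|^2\ge\|g\|^2+\tau>\lambda^2$, Lemma 3(a) applies. Up to $O(1)$, the expected number of low grid times up to $N$ is therefore at most $J/c$ times the expected number of regular grid times up to $N+J$ with energy at most $R'$. This is also $o(N)$. □

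**Lemma 5.** $\mathbb EH_N/N\to\frac35\max(\delta,0)$.

*Proof.* We have $\mathbb E|H_{N^+}-H_N|=o(N)$. If $N^-$ is regular, this follows from (10). Otherwise $N^+=N+1$, and $\mathbb E|H_{N+1}-H_N|=O(\sqrt N)$ by (6) and Lemma 1.

Suppose $\delta<0$, and choose $\beta>1$ with $\delta+(\beta-1)\zeta_+<0$. The drift of $x^\beta$ is nonpositive at regular times and bounded at low times. Hence $\mathbb EH_{N^+}^\beta=O(N)$, and $\mathbb EH_N=o(N)$.

Suppose $\delta\ge0$. By (8), at regular times

$$\mathbb E_k\big[(k+\ell_k)^{2/3}H_{k+\ell_k}\big]-k^{2/3}H_k=\ell_kk^{2/3}\big(\delta+O((1+H_k)^{-1/64})\big).$$

The same formula holds at low times, with a constant that depends on $R$. Summing and using Lemma 4 gives $\mathbb E[(N^+)^{2/3}H_{N^+}]=\frac35\delta N^{5/3}+o(N^{5/3})$. □

We can now compute the constant.

**Theorem 1.** *Suppose $f$ is twice continuously differentiable near $x^*$. Let $M=M_N\le N$ satisfy $M/\sqrt N\to\infty$. Then*

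$$\frac1M\sum_{k=N}^{N+M-1}k\,\mathbb E[\phi(x_k)-\phi(x^*)]$$

*converges to (4). If $\operatorname{tr}\Sigma_B\le\tau_B$ for every null group, then $N\,\mathbb E[\phi(x_N)-\phi(x^*)]$ itself converges to (4).*

*Proof.* We treat the terms of (2) separately.

*Null groups.* In every $L^r$ we have $u_k=O(k)$, $w_k=O(\sqrt k)$, $e_k=O(k^{-1/2})$ and $p_k=O(1)$. Using (6) and $\langle q_k,u_{k+1}\rangle=V(u_{k+1})$, we obtain the virial identity

$$\langle u_{k+1},w_{k+1}\rangle-\langle u_k,w_k\rangle=\kappa\big(2H_k-3V(u_k)\big)-\kappa\langle u_k,\eta_k\rangle+\mathcal R_k, \tag{13}$$

with $\mathbb E|\mathcal R_k|=O(\sqrt k)$. Since $\mathbb E|\langle u_k,w_k\rangle|=O(k^{3/2})$, summation by parts gives

$$\sum_{k=N}^{N+M-1}\frac{\mathbb E[2H_k-3V(u_k)]}k=O(\sqrt N)=o(M).$$

Now $V(x_{k,B})=V(u_k)/L_k$. By Lemma 5, the average of $k\,\mathbb EV(x_{k,B})$ tends to

$$\frac4{\kappa\mu}\cdot\frac23\cdot\frac35\max(\delta,0)=\frac4{5\mu}(\operatorname{tr}\Sigma-\tau)_+.$$

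If $\delta\le0$, the bound $V(u_k)\le H_k$ gives the limit $0$ without averaging.

*The support.* Let $X_k=(x_k-x^*)_S$ and $Y_k=(v_k-x^*)_S$. In every $L^r$ these are $O(k^{-1/2})$, while the null coordinates of $x_k$ are $O(1/k)$. Taylor expansion at $x^*$ and uniform integrability give

$$\mathbb EQ(x_k)=\tfrac12\mathbb E\langle AX_k,X_k\rangle+o(1/k),\qquad \bar p_{k,S}=AX_k+\Delta_{k,S}+o_{L^2}(k^{-1/2}).$$

Project onto a unit eigenvector of $A$ with eigenvalue $\mu\rho$, where $\rho\ge1$. Let $s^2$ be the variance that $\Sigma_S$ assigns to this direction. The projected variables satisfy

$$\binom{X_{k+1}}{Y_{k+1}}=\Big(I+\frac Kk\Big)\binom{X_k}{Y_k}-\frac2{\mu k}\binom0{\Delta_k}+o_{L^2}(k^{-3/2}),\qquad K=2\begin{pmatrix}-1&1\\1-\rho&-1\end{pmatrix}.$$

Let $\Gamma_k$ be $k$ times their second moment matrix, and let $K'=K+I/2$. Then

$$\Gamma_{k+1}=\Gamma_k+\frac1k\big(K'\Gamma_k+\Gamma_kK'^{\top}+\operatorname{diag}(0,4s^2/\mu^2)+o(1)\big).$$

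The eigenvalues of $K'$ have real part $-3/2$. So $\Gamma_k$ converges to the solution $\Gamma$ of the corresponding Lyapunov equation, which is given by

$$\Gamma_{12}=\tfrac34\Gamma_{11},\qquad\Gamma_{22}=\big(\rho+\tfrac18\big)\Gamma_{11},\qquad\big(6\rho-\tfrac{21}8\big)\Gamma_{11}=\frac{4s^2}{\mu^2}.$$

This direction contributes $\frac12\mu\rho\Gamma_{11}=\frac{16\rho s^2}{3\mu(16\rho-7)}$. Summing over an orthonormal eigenbasis gives the first term of (4). □

A unit of variance on the support costs between $1/(3\mu)$ and $16/(27\mu)$. A unit of excess variance in a null group costs more, namely $4/(5\mu)$. The first term of (4) does not depend on $\kappa$, which has the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, the constant (4) is nondecreasing in $\kappa$. It equals the constant of SSG run on the true support alone if and only if $\kappa\operatorname{tr}\Sigma_B\le2(\lambda_B^2-\|g_B\|^2)$ for every null group.*

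## 4 Probability of a large error and the variance

We next look more closely at a null group below the threshold. Define

$$a_-=\frac{3(\tau-\operatorname{tr}\Sigma)}{2\sigma_+^2}=\frac{|\delta|}{\zeta_+},\qquad a_+=\frac{3(\tau-\operatorname{tr}\Sigma)}{2\sigma_-^2}=\frac{|\delta|}{\zeta_-}.$$

**Theorem 2.** *Suppose $\operatorname{tr}\Sigma<\tau$.*

*(i) For each $0<a<a_-$ there is $C$ such that, for all $N,t\ge1$,*

$$\mathbb P\big(V(x_{N,B})\ge t/N^2\big)\le Ct^{-a}.$$

*(ii) Suppose also that $\mathbb P(\|G_B(x^*,\xi)\|>\lambda)>0$. For each $a>a_+$ and $0<\vartheta<1/2$ there is $c>0$ such that, for large $N$ and $1\le t\le N^{1-\vartheta}$,*

$$\frac1N\sum_{k=N}^{2N-1}\mathbb P\big(V(x_{k,B})\ge t/N^2\big)\ge ct^{-a}.$$

*Proof.* Put $\beta=1+a$.

(i) Choose $b>0$ with $\delta+b+a\zeta_+<0$. Start the grid at a time $s\le N$, and let $U_k=H_k+b(k-s)$. Expand $x^\beta$ at $U_k\ge H_k$ as in (11). At regular times, for large $R$,

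$$\mathbb E_kU_{k+\ell_k}^\beta-U_k^\beta\le\beta\ell_kU_k^a\big(\delta+b+a\zeta_++O(H_k^{-1/64})\big)\le0 .$$

Stop at $N^-$ or at the first grid time that is not regular, whichever comes first. If $N^-$ is regular, then $\mathbb E_{N^-}U_N^\beta\le CU_{N^-}^\beta$ by (10). Optional stopping and Markov's inequality give

$$\mathbb P_s(s,\dots,N\text{ are all regular and }H_N\ge t)\le\frac{CH_s^\beta}{(t+b(N-s))^\beta}.$$

Time $1$ is not regular when $R$ is large. By (12) and the moment bound at low times, $\mathbb E[H_s^\beta;\ s-1\text{ not regular}]\le C$. Also, $\mathbb P(N\text{ bad},H_N\ge t)\le Ct^{-\beta}$ by (12). Decomposing according to the last time that is not regular, we get for $t>R$

$$\mathbb P(H_N\ge t)\le Ct^{-\beta}+C\sum_{j\ge0}(t+bj)^{-\beta}\le Ct^{-a}. \tag{14}$$

This proves (i), since $V(x_{N,B})\le H_N/L_N$.

(ii) By (14), we may take $R$ so large that $\mathbb P(H_j\le R/2)\ge3/4$ for all $j$. Start the grid at $N$. By (10), the probability that $j$ belongs to a regular block and has $H_j\le R/2$ is at most $1/4$. So for large $N$, each $j\ge N$ is a low grid time with probability at least $1/4$. By Lemma 3(a), the expected number of regular grid times in $[N,3N/2]$ with energy at most $R'$ is at least $cN$.

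Let $R'\le t\le C_0N^{1-\vartheta}$, where $C_0$ is any fixed constant. Choose a nondecreasing function $\psi$, smooth on $(0,\infty)$, that equals $z^\beta$ on $[0,1]$ and is constant on $[2,\infty)$. Put

$$F(x)=t^\beta\psi(x/t),\qquad\bar F=(F-F(R))_+.$$

The drift of $\bar F$ has the following lower bounds.

- At low times it is nonnegative.
- At regular times with $H_k\le t$ it is at least $c\ell_kH_k^a$. This follows from (11), because $\delta+a\zeta_->0$ and $H_k/k\to0$.
- At regular times with $H_k>t$ it is at least $-C\ell_kt^a$. For $H_k\le4t$ use (11), and for $H_k>4t$ use (10).

Now weight $\bar F(H_k)$ by $\omega_k=(2-k/N)^r$, and stop at the first grid time $T\ge2N-N^{1-\vartheta/2}$. Then $T<2N$, and $\omega_T\bar F(H_T)\le1$ if the constant $r$ is large.

Over one block the weight decreases by a fraction $O(\ell_kN^{\vartheta/2-1})$. Since $\bar F(x)\le Ct\min(x,t)^a\mathbf 1_{x>R}$ and $tN^{\vartheta/2-1}\to0$, this loss is absorbed in the three bounds above. Summing the drifts yields

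$$1\ge cN-Ct^a\,\mathbb E\sum_{\substack{\text{regular grid }k<T\\H_k>t}}\ell_k-O(1).$$

The expected total length of these blocks is thus at least $cNt^{-a}$. By the last part of Proposition 1,

$$\sum_{k=N}^{2N-1}\mathbb P(V(u_k)\ge t/4)\ge cNt^{-a}.$$

Since $L_k\asymp N^2$, multiplying $t$ by a constant proves (ii). □

When the solution is zero, these tails govern the whole error.

**Corollary 2.** *Suppose $x^*=0$. Suppose that every group satisfies $\Sigma_B=\sigma_B^2I$, $\operatorname{tr}\Sigma_B<\tau_B$ and $\mathbb P(\|G_B(0,\xi)\|>\lambda_B)>0$. Let*

$$a=\min_B\ \frac32\Big(\frac{\tau_B}{\sigma_B^2}-|B|\Big).$$

*Then*

$$\frac1N\sum_{k=N}^{2N-1}\mathbb E[\phi(x_k)-\phi(x^*)]=N^{-1-\min(1,a)+o(1)},$$

$$\frac1N\sum_{k=N}^{2N-1}\mathbb V[\phi(x_k)-\phi(x^*)]=N^{-2-\min(2,a)+o(1)}.$$

*The upper bounds also hold without averaging.*

*Proof.* Here $x_k=O(1/k)$ in every $L^r$, so $Q(x_k)=O(k^{-2})$ in $L^2$. Integrate the bound in Theorem 2(i) up to $t=k^{1+\vartheta}$, use Lemma 1 beyond that point, and let $\vartheta\to0$. This gives $\mathbb EV_B(x_{k,B})^r\le k^{-r-\min(r,a)+o(1)}$ for $r=1,2$, and the upper bounds follow.

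By Theorem 2(i), the error has median $O(k^{-2})$. So for $t$ above some constant $t_0$, its variance is at least

$$c(t/N^2)^2\,\mathbb P\big(\phi(x_k)-\phi(x^*)\ge t/N^2\big).$$

Its expectation is at least $t/N^2$ times the same probability. Apply Theorem 2(ii) to a group that attains $a$, with $t=t_0$ and with $t=N^{1-\vartheta}$. □

For example, take one group of size two, with $\lambda=1$, $f(x)=\frac\mu2\|x\|^2$, and additive Gaussian noise of variance $8/5$ in each coordinate. The schedule of [14] has $\tau=4$ and $a=3/4$. The expected error decays like $N^{-7/4}$ and its variance like $N^{-11/4}$, while the median error is $O(N^{-2})$.

## 5 Probability of an exact zero

The preceding estimates also decide when the output is sparse in the literal sense.

**Theorem 3.** *Let $B$ be a null group.*

*(i) If $\operatorname{tr}\Sigma_B<\tau_B$ and $\mathbb P(\|G_B(x^*,\xi)\|<\lambda_B)>0$, then $\liminf_N\mathbb P(x_{N,B}=0)>0$.*

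*(ii) If $\operatorname{tr}\Sigma_B\ge\tau_B$, then $\frac1N\sum_{k\le N}\mathbb P(x_{k,B}=0)\to0$.*

*Proof.* (i) By (12) and (14), for large $R$ every late time is low with probability at least $1/2$. Apply Lemma 3(b).

(ii) By Proposition 1, the conditional expected number of zeros in a regular block is at most $C\ell_k(1+H_k)^{-1/100}$. The same bound holds trivially at low times. Apply Lemma 4 and (12). □

## 6 Conclusions

For SSG with its original strongly convex schedule, the quantity $\operatorname{tr}\Sigma_B-4(\lambda_B^2-\|g_B\|^2)$ governs a null group of any size. Its positive part gives the first-order cost of the group. Its sign decides whether exact zeros keep a positive frequency. Its negative part controls the tail of the remaining error.

Three points remain open. Our lower bounds on the error, and the constant above the threshold, involve an average over the iteration index. For anisotropic noise we only place the tail exponent in $[a_-,a_+]$. We have not treated the schedule of [14] for $\mu=0$.

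## A Appendix

### A.1 Proof of Lemma 1

Steps 1 and 2 give $\alpha_k\gamma_k(v_k-y_k)=\gamma_{k+1}(y_k-x_k)$. Hence

$$v_{k+1}=y_k+\frac{1-\alpha_k}{\alpha_k}(y_k-x_k)-\frac{\alpha_k}{\gamma_{k+1}}\bar p_k. \tag{15}$$

Put $z=\alpha_kx^*+(1-\alpha_k)x_k-y_k$. By (15) and Step 4,

$$-\frac z{\alpha_k}=v_{k+1}-x^*+\frac{\alpha_k\bar p_k}{\gamma_{k+1}}=\frac{(1-\alpha_k)\gamma_k(v_k-x^*)+\alpha_k\mu(y_k-x^*)}{\gamma_{k+1}}.$$

Convexity and $L_k\alpha_k^2\le\gamma_{k+1}$ then give

$$\frac{\gamma_{k+1}}2\|v_{k+1}-x^*\|^2\le\frac{(1-\alpha_k)\gamma_k}2\|v_k-x^*\|^2+\frac{\alpha_k\mu}2\|y_k-x^*\|^2+\langle\bar p_k,z\rangle+\frac{\|\bar p_k\|^2}{2L_k}.$$

The proximal inequality of [9], stated as Lemma 2 in [14], says that for all $x$

$$\phi(x)\ge\phi(x_{k+1})+\langle\bar p_k,x-y_k\rangle+\frac{2L_k-L}{2L_k^2}\|\bar p_k\|^2+\frac\mu2\|x-y_k\|^2+\langle\Delta_k,x_{k+1}-x\rangle .$$

Apply it at $x_k$ and $x^*$ with weights $1-\alpha_k$ and $\alpha_k$, and add the previous inequality. The terms containing $\bar p_k$ reduce to

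$$\frac{\langle\Delta_k,\bar p_k\rangle}{L_k}-\frac{L_k-L}{2L_k^2}\|\bar p_k\|^2\le\frac{\|\Delta_k\|^2}{2(L_k-L)}.$$

Multiplying by $(k+2)(k+3)$, we get

$$0\le Z_{k+1}\le Z_k+M_k+\frac2{\kappa\mu}\|\Delta_k\|^2,\qquad M_k=(k+2)(k+3)\langle\Delta_k,z\rangle.$$

Here $\mathbb E_kM_k=0$ and $|M_k|\le C\sqrt{Z_k}\|\Delta_k\|$. By (3), $\mathbb E_k\|\Delta_k\|^{2r}\le C_rb_k^r$, where $b_k=1+Z_k/(k+1)^2$. For an integer $r\ge1$, expanding the $r$th power gives

$$\mathbb E_kZ_{k+1}^r\le Z_k^r+C(Z_k^{r-1}b_k+b_k^r)\le\Big(1+\frac C{(k+1)^2}\Big)Z_k^r+C(Z_k^{r-1}+1).$$

Induction on $r$ proves the lemma for integers, and Jensen's inequality gives the other cases. □

### A.2 Proof of Lemma 2

We have $u_{k+1}=(L_{k+1}/L_k)u_k^+$ and $L_{k+1}/L_k=1+2/k+O(k^{-2})$. By (15),

$$w_{k+1}=\frac{L_{k+1}}{L_k}\,\frac{\theta_{k+1}}{\alpha_k}\Big[(1-\alpha_k)w_k-\Big(\frac{L_k\alpha_k^2}{\gamma_{k+1}}-\alpha_k\Big)p_k\Big].$$

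Since $\theta_{k+1}/\alpha_k=1-3/k+O(k^{-2})$ and $L_k\alpha_k^2/\gamma_{k+1}=\kappa+O(k^{-2})$, (6) follows.

Next, $V(u_k^+)=\langle q_k,u_k^+\rangle$, and so

$$V(u_k^+)+\frac{\|w_k-\kappa p_k\|^2}{2\kappa}-H_k=-\langle w_k,p_k-q_k\rangle+\frac\kappa2\|p_k\|^2-\langle q_k,p_k\rangle-D_k. \tag{16}$$

Up to the stated remainder, the scalar factors in (6) add $(2V(u_k)-3\|w_k\|^2/\kappa)/k=(8V(u_k)-6H_k)/k$. This gives (7). □

### A.3 Proof of Proposition 1

Condition on $\mathcal F_k$ and put $W=\sqrt{2\kappa H}$, so that $\ell=\lceil W^{5/4}\rceil$. We write $\tilde O(X)$ for $O(W^{C\varepsilon}X)$, where the constant $C$ in the exponent is absolute. Since $H\le Ck^{1+\varepsilon}$, we have $1/k=\tilde O(W^{-2})$. Sums without limits run over $k\le j<k+\ell$.

**Step 1: a likely event.** Let $\Sigma_j=\mathbb E_j\eta_j\eta_j^\top$. By (3),

$$\|\Sigma_j-\Sigma\|\le C\big(\|y_j-x^*\|+\|y_j-x^*\|^2\big).$$

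Let $\Omega$ be the event on which the following hold.

- For $k\le j\le k+\ell$, we have $Z_j\le k^{1+2\varepsilon}$ and $\|\Delta_j\|\le W^\varepsilon$.
- Over every subinterval of the block, of length $i$ say, each of the martingale differences
$$\eta_j,\quad\langle q_{j-1},\eta_j\rangle,\quad\|\eta_j\|^2-\operatorname{tr}\Sigma_j,\quad\frac{\langle w_j,\eta_j\rangle}{W}\mathbf 1_{H_j\le2H},\quad\frac{\langle u_j,\eta_j\rangle}{W^2}\mathbf 1_{H_j\le2H}$$
has a sum of norm at most $W^\varepsilon\sqrt i$.

By Lemma 1 and (3), these differences, $\Delta_j$ and $p_j$ have bounded moments of every order. Lemma 1, Burkholder's inequality and a union bound give $\mathbb P_k(\Omega^c)=O(W^{-r})$ for every $r$. Iterating (6) over $\ell\le k$ steps bounds every moment of $\max_jH_j$ by a power of $W$. So $\Omega^c$ is negligible in all the expectations below.

On $\Omega$, (5) gives

$$e_j=\tilde O(W^{-1}),\qquad e_{j+1}-e_j=\tilde O(W^{-3}),\qquad\Sigma_j-\Sigma=\tilde O(W^{-1}). \tag{17}$$

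**Step 2: the energy changes little.** We work on $\Omega$, at first only until $H_j$ leaves $[H/2,2H]$. By (6),

$$u_{j+1}-u_j=w_j+\tilde O(1),\qquad w_{j+1}-w_j=-\kappa(q_j+\eta_j)+\tilde O(W^{-1}). \tag{18}$$

For a small constant $c_0$, the velocity changes by at most $W/8$ over any $c_0W$ steps. Divide the block into $O(\ell/W)$ windows of at most this length.

If $\|w_j\|\le W/2$ throughout a window, then $V(u_j)\ge H/4$ there. Otherwise the component of $u_j$ in some fixed direction increases by at least $W/4$ at every step of the window. In both cases, for every $\rho\ge1$,

$$\#\{j\text{ in the window}:\|u_j\|\le\rho W\}\le C\rho. \tag{19}$$

In particular, the block contains $O(\ell/W)$ zeros. Also $\|q_j-q_{j-1}\|\le C\min(1,W/\|u_j\|)$, so (19) gives

$$\sum\|q_j-q_{j-1}\|=\tilde O(\ell/W). \tag{20}$$

Note that $D_j=\langle q_{j-1}-q_j,u_j\rangle$. Define $D_j'=\langle q_j-q_{j-1},u_j^+\rangle\ge0$. Then

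$$D_j+D_j'=\langle q_j-q_{j-1},w_j-p_j\rangle, \tag{21}$$

and so $\sum(D_j+D_j')=\tilde O(\ell)$. Summing (7) now yields

$$H_j-H=\tilde O(W\sqrt\ell)=\tilde O(W^{13/8}). \tag{22}$$

Thus the energy never leaves $[H/2,2H]$, and all these estimates hold on the whole block. This proves (10).

**Step 3: three telescoping sums.** Put $\Lambda=\lambda^2-\|g\|^2$. First, summing the velocity equation in (18) gives $\sum q_j=\tilde O(W)$. Whenever $u_{j+1}\ne0$ we have $\|q_j-g\|=\lambda$, that is, $\|q_j\|^2=\Lambda+2\langle g,q_j\rangle$. Hence, whatever the orbit,

$$\sum\|q_j\|^2=\ell\Lambda+\tilde O(W).$$

By (20) and the definition of $\Omega$, we have $\sum\langle q_j,\eta_j\rangle=\tilde O(W)$. Therefore

$$\sum\langle q_j,p_j\rangle=\ell\Lambda+\tilde O(W),\qquad\sum\|p_j\|^2=\ell(\Lambda+\operatorname{tr}\Sigma)+\tilde O(W).$$

Second, summing (21) by parts and using (18) and (20) gives

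$$\sum(D_j+D_j')=-\sum\langle q_j,w_{j+1}-w_j\rangle+\tilde O(W)=\kappa\ell\Lambda+\tilde O(W).$$

Third, by (18) the virial identity (13) holds on $\Omega$ with $\mathcal R_j=\tilde O(W)$. Summing it and using (22), we get

$$\sum V(u_j)=\tfrac23\ell H+\tilde O(W^3),\qquad\sum\|w_j\|^2=\tfrac{2\kappa}3\ell H+\tilde O(W^3). \tag{23}$$

As $V(u_j)\le(1+o(1))H$, at least half of the times have $V(u_j)\ge H/4$.

Finally, (17), (18) and summation by parts give $\sum\langle w_j,e_j\rangle=\tilde O(W)$. We substitute these estimates into (7). Since $\frac\kappa2(\Lambda+\operatorname{tr}\Sigma)-\Lambda-\frac\kappa2\Lambda=\delta$, the result is

$$H_{k+\ell}-H=-\mathcal M+\ell\Big(\delta-\frac{2H}{3k}\Big)-\frac12\sum I_j+\tilde O(W), \tag{24}$$

where $\mathcal M=\sum\langle w_j,\eta_j\rangle\mathbf 1_{H_j\le2H}$ and $I_j=D_j-D_j'$.

The martingale $\mathcal M$ has mean zero. By (17) and (23), its second moment lies between $2\ell H\zeta_-$ and $2\ell H\zeta_+$, up to $\tilde O(W^3)$. The other terms in (24) are $\tilde O(\ell)$, so (9) follows. For (8) it remains to prove that

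$$\mathbb E_k\Big[\sum I_j;\ \Omega\Big]=O(\ell W^{-1/32}). \tag{25}$$

**Step 4: passages near the origin.** From the definitions,

$$I_j=\lambda\big(\|u_j\|-\|u_j^+\|\big)\big(1-\langle\hat u_j,\hat u_{j+1}\rangle\big),\qquad|I_j|\le CW\min\big(1,W^2/\|u_j\|^2\big).$$

By (19), each window contributes $O(W)$ to $\sum|I_j|$. Its times with $\|u_j\|\ge\rho W$ contribute only $O(W/\rho)$.

Let $m=\lfloor W^{3/4}\rfloor$. The times with $\|u_j\|>mW$ contribute $O(\ell/m)$ in total. At every other time, (22) gives $\|w_j\|=W+\tilde O(W^{3/4})$. For $c_0W$ steps on either side of such a time, the position advances in the direction $w_j$ by at least $3W/4$ per step. So these times form clusters of diameter less than $3m$, separated by at least $c_0W$ steps. We call the clusters *passages*.

Discard the passages, at most two, that start at $k$ or after $k+\ell-4m$. Every other passage starts at a time $s\in(k,k+\ell-4m]$ with the following properties:

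- $\|u_j\|>mW$ for $\max(k,s-3m)\le j<s$;
- $(m-2)W\le\|u_s\|\le mW$ and $\big|\|w_s\|-W\big|\le W^{4/5}$;
- $Z_s\le k^{1+2\varepsilon}$.

Call any such $s$ an *entry time*, whether or not $\Omega$ holds. This is an $\mathcal F_s$-measurable property, and the expected number of entry times is $O(\ell/W)$.

At an entry time put $\hat w=w_s/\|w_s\|$ and define the parabola

$$P(t)=u_s+tw_s-\kappa(g-\lambda\hat w)\,t(t-1)/2,\qquad0\le t\le3m.$$

The component $\langle P(t),\hat w\rangle$ increases by $(1+o(1))W$ per step. Call the entry *aimed* if $\langle u_s,\hat w\rangle\le-0.9\,mW$. In that case let $t_0$ be the last integer with $\langle P(t_0),\hat w\rangle<0$. Then $t_0\in[0.8m,2m]$. All these objects are $\mathcal F_s$-measurable.

We need one equidistribution estimate.

*Claim.* Let $s$ be an entry time, and let $\Theta=\Theta_0+\sum_{t<3m}\langle c_t,\eta_{s+t}\rangle$, where $\Theta_0$ and the $c_t$ are $\mathcal F_s$-measurable. Suppose that $\|c_t\|\le CW^{-1/4}$ and $\sum_t\|c_t\|^2\ge cW^{1/8}$. Then, given $\mathcal F_s$, the probability that $\Theta\bmod1$ lies in any given arc differs from the length of the arc by $O(W^{-1/8})$.

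To prove the claim, fix an integer $1\le\nu\le W^{1/8}$ and put

$$\chi_t=\mathbb E_s\exp\Big(2\pi i\nu\sum_{r<t}\langle c_r,\eta_{s+r}\rangle\Big),\qquad b_t=2\pi^2\nu^2\langle\Sigma c_t,c_t\rangle\le1.$$

By Lemma 1, $\mathbb E_s\|\Sigma_{s+t}-\Sigma\|=\tilde O(1/W)$, and the third moments of the noise are bounded. Since $\Sigma$ is positive definite, Taylor expansion gives

$$\chi_{t+1}=(1-b_t)\chi_t+O(b_t\nu W^{-1/4}).$$

It follows that $|\chi_{3m}|\le\exp(-cW^{1/8})+C\nu W^{-1/4}$. The Erdős–Turán inequality [10] bounds the error over arcs by

$$C\Big(\frac1{\nu_0}+\sum_{\nu\le\nu_0}\frac{|\mathbb E_se^{2\pi i\nu\Theta}|}\nu\Big)$$

for any positive integer $\nu_0$. Taking $\nu_0=\lfloor W^{1/8}\rfloor$ proves the claim.

**Step 5: for $d\ge2$, passages usually miss the origin.** Let $\rho=W^{1/32}$. A passage along which $\|u_j\|\ge\rho W$ contributes $O(W/\rho)$. To prove (25), it therefore suffices to show that, given $\mathcal F_s$ at an entry time, the following event has probability $O(W^{-1/32})$: $\Omega$ holds and $\|u_{s+T}\|<\rho W$ for some $T<3m$.

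On this event $T\ge m/2$. For $t<T$, (18) gives

$$u_{s+t}=u_{s+T}-(T-t)w_s+O((T-t)m),\qquad\hat u_{s+t}=-\hat w+O\Big(\frac mW+\frac\rho{T-t}\Big).$$

So the entry is aimed, and $\sum_{t<T}\|q_{s+t}-(g-\lambda\hat w)\|=O(W^{1/2})$. Summing (18) twice yields

$$u_{s+t}=P(t)+O(W^{5/4})\qquad(t\le T). \tag{26}$$

It follows that $|T-t_0|=O(W^{1/4})$, and that $P(t)=O(W^{5/4})$ between $T$ and $t_0$.

We now use angular momentum, which the radial force does not change. Choose an $\mathcal F_s$-measurable unit vector $w^\perp$ orthogonal to $\hat w$, and define

$$x\wedge y=\langle x,\hat w\rangle\langle y,w^\perp\rangle-\langle x,w^\perp\rangle\langle y,\hat w\rangle.$$

Since $u_{j+1}\wedge\hat u_{j+1}=0$, (18) gives

$$u_{j+1}\wedge w_{j+1}-u_j\wedge w_j=-\kappa\,u_j\wedge(g+\eta_j)+\tilde O(W).$$

Sum this up to time $s+T$ and use (26):

$$u_{s+T}\wedge w_{s+T}=u_s\wedge w_s-\kappa\sum_{t<t_0}P(t)\wedge(g+\eta_{s+t})+\tilde O(W^2).$$

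The left side is $O(\rho W^2)$. Let $\Theta$ be $W^{-33/16}$ times the right side without its error term. On our event, $|\Theta|=O(W^{-1/32})$.

The noise coefficients of $\Theta$ have norm $O(W^{-5/16})$. Also $|\langle P(t),\hat w\rangle|\ge mW/4$ for $t\le m/2$, so the sum of their squared norms is at least $cm^3W^{2-33/8}\ge cW^{1/8}$. The claim now bounds the probability by $O(W^{-1/32})$, as required.

**Step 6: for $d=1$, crossings cancel on average.** On $\Omega$ every entry is aimed. By symmetry, suppose $u_s>0$, so that $\hat w=-1$. Let $s+T+1$ be the first later time with $u\le0$. Then $q_{s+t}=g+\lambda$ for $t<T$. By (18), for $t\le T+1$,

$$u_{s+t}=P(t)-\Xi(t)+\tilde O(m),\qquad\Xi(t)=\kappa\sum_{r<t}(t-1-r)\eta_{s+r}.$$

The increments of $\Xi$ are $\tilde O(W^{3/8})$. Hence $\Xi=\tilde O(W^{9/8})$ and $T-t_0=\tilde O(W^{1/8})$. Put

$$\omega=P(t_0)-P(t_0+1)=(1+o(1))W,\qquad\Theta=\frac{P(t_0)-\Xi(t_0)}\omega.$$

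For $t=T$ and $t=T+1$ we obtain

$$u_{s+t}=\omega\big(\Theta-(t-t_0)\big)+\tilde O(W^{3/4}).$$

Suppose $\Theta$ is at distance at least $W^{-1/8}$ from the integers. The signs of these two positions then force $\Theta-(T-t_0)$ to equal the fractional part $\{\Theta\}$, and $u_{s+T+1}<0$. The only nonzero term of the passage is then

$$I_{s+T}=2\lambda\omega\big(2\{\Theta\}-1\big)+\tilde O(W^{3/4}).$$

The noise coefficients of $\Theta$ are $O(W^{-1/4})$, and the sum of their squares is at least $cW^{1/4}$. By the claim, $\mathbb E_s[2\{\Theta\}-1]=O(W^{-1/8})$, and the excluded values of $\Theta$ have conditional probability $O(W^{-1/8})$.

The sum of the main terms over all aimed entry times is $O(\ell W)$ even off $\Omega$. We may therefore drop the restriction to $\Omega$ when taking its expectation. This gives (25) with the bound $O(\ell W^{-1/8})$, and completes the proof. □

### A.4 Proof of Lemma 3

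Let $\mathcal S(z)=(1-\lambda/\|z\|)_+z$, so that $u_k^+=\mathcal S(u_k+w_k-G_B(y_k,\xi_k))$. Consider the continuous map with input $z$

$$u'=\mathcal S(u+w-z),\qquad w'=(1-\kappa)w+\kappa(u'-u). \tag{27}$$

Start from a low time $k$ and run for a fixed number of steps. By Lemma 1 and (3), $G_B(y_j,\xi_j)-G_B(x^*,\xi_j)$ tends to zero in conditional probability as $k\to\infty$, uniformly over low states. So for any point $z$ in the support of $G_B(x^*,\xi)$, all the inputs lie in a prescribed neighborhood of $z$ with conditional probability bounded away from zero. The conditional probability of a bad time among these steps tends to zero.

If the neighborhood is small and $k$ is large, then by (6) the path is uniformly close to the orbit of (27) with constant input $z$. It suffices to examine that orbit.

(a) Choose $\|z\|>\lambda$. At each step $\langle w,z\rangle/\|z\|$ decreases by at least $\kappa(\|z\|-\lambda)$. The energy therefore exceeds $R+1$ within a fixed number of steps, and it is uniformly bounded during those steps.

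(b) Choose $\|z\|<\lambda$. Apply (16) with $z$ in place of $g$ and with $p=q$. The function $\lambda\|u\|+\langle z,u\rangle+\|w\|^2/(2\kappa)$ decreases by $(1-\kappa/2)\|q\|^2+D$ in one step.

If this decrease is zero, then $q=0$, which forces $u'=0$. Then $D=0$ forces $u=0$, and $u'=u+w-q$ forces $w=0$. So the decrease is strict away from the origin. By compactness, the orbits converge to the origin uniformly on bounded sets.

After a fixed number of steps we thus have $\|u+w\|<(\lambda-\|z\|)/2$. The next argument of $\mathcal S$ lies inside the ball of radius $\lambda$ by a fixed margin. The next position is therefore exactly zero, also for the perturbed path. □
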